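# A merit function and a descent method for continuous monotone semidefinite complementarity problems, with or without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima gave a merit function and a derivative-free descent method for the semidefinite complementarity problem (SDCP). Their iterates accumulate at solutions when the mapping is continuously differentiable and is either strongly monotone, or monotone with a strictly feasible point. We introduce a merit function on the positive semidefinite cone and a derivative-free descent method for which continuity and monotonicity suffice. The whole sequence of iterates converges to a solution if there is one, and tends to infinity otherwise. In both cases the natural residual converges to the least-norm matrix in the closure of the set of constant shifts that make the problem feasible. A nonzero limit certifies infeasibility. If the mapping is also Lipschitz continuous, each iteration uses a bounded number of function values, and the residual is $O(1/k)$ for solvable problems and $O(1/\sqrt{k})$ for feasible ones. An example shows that the earlier method can fail on a solvable monotone problem.

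**Key Words:** Semidefinite complementarity problem, merit function, error bound, derivative-free descent method, infeasibility, rate of convergence.

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle x,y\rangle=\mathrm{tr}[xy]$ and induced norm $\|\cdot\|$. Let $\mathcal K\subset\mathcal S$ be the positive semidefinite cone. Given $F:\mathcal K\to\mathcal S$, the semidefinite complementarity problem asks for a matrix $x$ with

$$[\text{SDCP}]\qquad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0 .$$

A matrix $y\in\mathcal K$ is feasible if $F(y)\in\mathcal K$, and strictly feasible if $y$ and $F(y)$ are positive definite. The mapping $F$ is monotone if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y\in\mathcal K$. It is strongly monotone with modulus $\mu>0$ if this product is at least $\mu\|x-y\|^2$. Even an affine monotone SDCP can be feasible without being solvable. For example, if

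$$F(x)=\begin{pmatrix}x_{11}&x_{12}-1\\ x_{12}-1&0\end{pmatrix},$$

then the feasible matrices are those $x\in\mathcal K$ with $x_{12}=1$, and each has $\langle x,F(x)\rangle=x_{11}^2>0$.

Merit functions for the SDCP were first studied by Tseng [18]. For $F$ defined on all of $\mathcal S$, Yamashita and Fukushima [21] proposed

$$f_{YF}(x):=\tfrac14\max\{0,\langle x,F(x)\rangle\}^4+\tfrac12\big\|(x^2+F(x)^2)^{1/2}-x-F(x)\big\|^2$$

and obtained an error bound, bounded level sets and a descent method that does not use the Jacobian of $F$. Their convergence theorem [21, Theorem 5.1] assumes that $F$ is continuously differentiable, and that either $F$ is strongly monotone, or $F$ is monotone and the problem is strictly feasible. It concludes that accumulation points exist and are solutions. These hypotheses force the solution set to be nonempty and bounded [21, Corollaries 4.1 and 4.2].

Related methods for the nonnegative orthant [6, 20] and the second-order cone [4] also rely on bounded level sets to produce accumulation points. The gap function method of [12] allows locally Lipschitz monotone mappings, but needs a bounded domain. Example 5.1 below shows that the method of [21] can fail on a solvable problem once strict feasibility is dropped.

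Our aim is a convergence theorem with no hypothesis beyond continuity and monotonicity. Write $[\cdot]_+$ for the orthogonal projection onto $\mathcal K$, and for $x\in\mathcal K$ put

$$G(x):=\langle x,F(x)\rangle,\qquad R(x):=x-[x-F(x)]_+,\qquad P(x):=[F(x)-x]_+,$$

$$Q(x):=\tfrac12\|R(x)\|^2+\langle x,P(x)\rangle .$$

Here $R$ is the natural residual and $Q$ is the regularized gap function [5, 18]. We propose the merit function and search direction

$$f(x):=G(x)+\sqrt{G(x)^2+2Q(x)},\qquad d(x):=-f(x)\,x-R(x). \tag{1}$$

To cover unsolvable problems, let

$$\mathcal C:=\mathrm{cl}\,\big(F(\mathcal K)-\mathcal K\big). \tag{2}$$

This is the closure of the set of matrices $s$ for which the SDCP with mapping $F-s$ is feasible. For every continuous monotone $F$, our method decreases $f$ at each iteration and has the following properties.

- The iterates $x^k$ converge to a solution if one exists. Otherwise $\|x^k\|\to\infty$.
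- The residuals $R(x^k)$ converge to the least-norm element $v$ of $\mathcal C$. Thus they tend to zero on every feasible problem, solvable or not. If $v\ne0$, then $-v$ is a certificate of infeasibility.
- If $F$ is Lipschitz continuous, then $f(x^k)=O(1/k)$, and the Lipschitz constant need not be known. The residual is then $O(1/k)$ on solvable problems and $O(1/\sqrt k)$ on feasible ones.

If $F$ is differentiable or locally Lipschitz, an ordinary backtracking search along $d(x)$ already gives the first two properties.

Parts of this picture are known for methods of other kinds. On solvable problems, projection methods converge under continuity and monotonicity alone [15]; see [17] for an anchored method without local Lipschitz continuity. Anchored extragradient methods attain a residual of order $1/k$ on solvable Lipschitz problems [3, 8], and a bound within a logarithmic factor of this holds under local Lipschitz continuity [10]. For unsolvable problems, limits of least norm go back to Pazy [14] and underlie infeasibility detection by splitting and fixed point methods [9, 13]. Those methods iterate a nonexpansive mapping, which for a general monotone $F$ involves its resolvent. Homogeneous interior point models [1, 23] also yield certificates, and are solved by Newton steps. We know of no earlier method that obtains the limit $v$ for every continuous monotone $F$ from finitely many function values and projections per iteration.

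Our construction borrows from the anchoring technique that originates with Halpern [7]. For unconstrained equations, Suh, Park and Ryu [16] choose an anchoring weight $\lambda$ from $\|F(x)\|^2+2\lambda\langle F(x),x-x^0\rangle=0$. The value $f(x)$ solves the related equation $2Q(x)+2\lambda G(x)=\lambda^2$, which has a positive root at every nonsolution and so defines a merit function. Lemma 2.3 (a) is a conic version of the potential estimate of Lee and Kim [8]. The averaging used for non-Lipschitz mappings adapts an iteration of Bruck [2].

Section 2 collects the basic inequalities. Section 3 shows that $f$ is a merit function and that $d(x)$ is a descent direction. Section 4 treats error bounds and level sets. The method and the main theorem are in Section 5, and Section 6 contains final remarks.

## 2. Basic properties

This section prepares the estimates used later. **From now on, $F:\mathcal K\to\mathcal S$ is continuous and monotone.** We use freely that $\langle a,b\rangle\ge0$ for $a,b\in\mathcal K$, and that $c=[c]_+-[-c]_+$ is an orthogonal decomposition of any $c\in\mathcal S$.

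**Definition 2.1.** For $a\in\mathcal K$ and $b\in\mathcal S$, let

$$p(a,b):=[b-a]_+,\qquad r(a,b):=a-[a-b]_+,\qquad q(a,b):=\tfrac12\|r(a,b)\|^2+\langle a,p(a,b)\rangle .$$

Thus $P(x)$, $R(x)$ and $Q(x)$ are the values of $p$, $r$ and $q$ at $(x,F(x))$. The mappings $p$ and $r$ are positively homogeneous of degree one in $(a,b)$, and $q$ is positively homogeneous of degree two. The following facts are standard.

**Lemma 2.1** *Let $a\in\mathcal K$ and $b,w\in\mathcal S$, and write $p=p(a,b)$, $r=r(a,b)$.*

**(a)** *We have $b=p+r$ and $\langle p,r\rangle=\langle p,a\rangle\ge0$. Hence $\langle b,r\rangle\ge\|r\|^2$ and $2q(a,b)\ge\|r\|^2$.*

**(b)** *$q(a,b)=\min_{u\in\mathcal K}\{\frac12\|b-u\|^2+\langle a,u\rangle\}=\frac12\|[a-b]_+\|^2+\langle a,b\rangle-\frac12\|a\|^2$.*

**(c)** *$\frac12\|r(a,b)-r(a,w)\|^2\le q(a,b)-q(a,w)-\langle r(a,w),b-w\rangle\le\frac12\|b-w\|^2$.*

**Proof.** The orthogonal decomposition of $b-a$ gives (a). The expression minimized in (b) equals $\frac12\|b-a-u\|^2+\langle a,b\rangle-\frac12\|a\|^2$, so its minimizer is $u=p$. This gives both formulas. By the second one, $q(a,\cdot)$ is convex with the nonexpansive gradient $r(a,\cdot)$. Part (c) is the usual pair of inequalities for a convex function with a 1-Lipschitz gradient [11, Theorem 2.1.5]. □

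**Lemma 2.2** *Let $x\in\mathcal K$, $\lambda:=f(x)$ and $\eta:=\lambda(1+\|x\|)$.*

**(a)** *$\lambda\ge\max\{0,2G(x)\}$ and $\lambda^2=2Q(x)+2\lambda G(x)$.*

**(b)** *$\|d(x)\|\le\eta$, $\ \|R(x)\|\le2\eta$ and $\langle x,P(x)\rangle\le\eta^2/2$.*

**(c)** *For all $y\in\mathcal K$ and $s\in F(y)-\mathcal K$,*

$$G(x)\ge\langle R(x),y\rangle+\langle s,x\rangle-G(y).$$

**Proof.** Part (a) follows from (1) and $Q(x)\ge0$. Substituting $F(x)=P(x)+R(x)$ into (a) and adding $\lambda^2\|x\|^2$, we obtain

$$\|d(x)\|^2+2(1+\lambda)\langle x,P(x)\rangle=\lambda^2(1+\|x\|^2)\le\eta^2 .$$

Together with $\|R(x)\|\le\|d(x)\|+\lambda\|x\|$, this proves (b). Monotonicity gives $G(x)\ge\langle F(x),y\rangle+\langle F(y),x\rangle-G(y)$. Since $F(x)-R(x)$ and $F(y)-s$ lie in $\mathcal K$, part (c) follows. □

All trial points of our method are produced by the following mapping. Its argument $w$ is an estimate of the value of $F$ at the new point.

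**Definition 2.2.** Given $x\in\mathcal K$ with $\lambda:=f(x)>0$ and given $t\in(0,1]$, put

$$\eta:=\lambda(1+\|x\|),\qquad \rho:=\frac1{1+t\lambda},\qquad a:=\rho x,$$

$$z(w):=a-t\,r(a,w)=(1-t)a+t[a-w]_+\qquad(w\in\mathcal S).$$

Clearly $z(w)\in\mathcal K$. By homogeneity,

$$r(a,\rho F(x))=\rho R(x),\qquad z(\rho F(x))=x+t\rho\,d(x). \tag{3}$$

The next lemma is the source of all descent properties of $f$.

**Lemma 2.3** *In the setting of Definition 2.2, the following statements hold.*

**(a)** *For $w\in\mathcal S$, let $E(w):=\|F(z(w))-w\|^2-\|r(a,w)-\rho R(x)\|^2$. Then*

$$f(z(w))\le\rho\lambda+\frac{\max\{0,E(w)\}}{\rho\lambda}.$$

**(b)** *If $w=\rho F(x)$ or $\|w-F(x)\|\le\eta$, then $q(a,w)\le5\eta^2$ and $\|z(w)-x\|\le5t\eta$.*

**Proof.** Write $z=z(w)$, $r=r(a,w)$, $p=p(a,w)$, $b=F(x)$, $c=F(z)$ and $\ell=\rho\lambda$. Since $1-\rho=t\ell$, we have $x-z=t(\ell x+r)$.

Monotonicity gives $\ell\langle x,c\rangle\le\ell G(x)+\langle r,b-c\rangle$. Therefore

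$$\ell G(z)=\rho\ell\langle x,c\rangle-(1-\rho)\langle r,c\rangle\le\rho^2\lambda G(x)+\langle r,\rho b-c\rangle .$$

Next apply Lemma 2.1 (b) at $(z,c)$ with $u=p$. Since $c-p=r+(c-w)$ and $\langle z,p\rangle=(1-t)\langle a,p\rangle\le\langle a,p\rangle$, we get

$$Q(z)\le q(a,w)+\langle r,c-w\rangle+\tfrac12\|c-w\|^2 .$$

Adding these inequalities yields

$$\begin{aligned}
Q(z)+\ell G(z)&\le\rho^2\lambda G(x)+q(a,w)+\langle r,\rho b-w\rangle+\tfrac12\|c-w\|^2\\
&\le\rho^2\lambda G(x)+q(a,\rho b)+\tfrac12E(w)\\
&=\tfrac12\ell^2+\tfrac12E(w).
\end{aligned}$$

The second line uses Lemma 2.1 (c) and (3). The third uses $q(a,\rho b)=\rho^2Q(x)$ and Lemma 2.2 (a). Applying Lemma 2.2 (a) at $z$, we find

$$\big(f(z)-\ell\big)\big(\ell+f(z)-2G(z)\big)=2Q(z)+2\ell G(z)-\ell^2\le E(w).$$

The second factor on the left is at least $\ell$, which proves (a).

If $w=\rho F(x)$, then $q(a,w)\le Q(x)\le\frac52\eta^2$ by Lemma 2.2 (b). If $\|w-F(x)\|\le\eta$, then Lemma 2.1 (b) with $u=P(x)$ gives

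$$q(a,w)\le\tfrac12(\eta+\|R(x)\|)^2+\langle x,P(x)\rangle\le5\eta^2 .$$

In either case $\|r\|\le\sqrt{10}\,\eta$, so $\|z-x\|\le t(\lambda\|x\|+\|r\|)\le5t\eta$. □

We also recall an elementary fact that is common in the analysis of Halpern's iteration; see [19].

**Lemma 2.4** *Suppose that $\alpha_k\in[0,1]$ and $e_{k+1}\le(1-\alpha_k)e_k+\alpha_kc_k$ for all large $k$, and that $\sum\alpha_k=\infty$. Then $\limsup e_k\le\limsup c_k$.*

**Proof.** If $c>\limsup c_k$, then $\max\{0,e_{k+1}-c\}\le(1-\alpha_k)\max\{0,e_k-c\}$ for large $k$. Hence $\max\{0,e_k-c\}\to0$. □

## 3. Equivalent minimization on the cone

We now relate the SDCP to the problem

$$\min_{x\in\mathcal K}\ f(x). \tag{4}$$

**Theorem 3.1** *The function $f$ is continuous and nonnegative on $\mathcal K$, and its zeros are exactly the solutions of the SDCP.*

**Proof.** Continuity and nonnegativity are clear. If $f(x)=0$, then $Q(x)=0$ by Lemma 2.2 (a). Hence $R(x)=0$, $F(x)=P(x)\in\mathcal K$ and $\langle x,F(x)\rangle=0$. Conversely, at a solution $G(x)=0$, and Lemma 2.1 (b) with $u=F(x)$ gives $Q(x)=0$. □

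For descent along a straight line we use the condition

$$\|F(y)-F(x)\|^2=o(\|y-x\|)\qquad\text{as }y\to x,\ y\in\mathcal K. \tag{5}$$

It holds if $F$ is differentiable at $x$ or Lipschitz continuous near $x$.

**Theorem 3.2** *Suppose that $x\in\mathcal K$ is not a solution and satisfies (5). Then $x+s\,d(x)\in\mathcal K$ for small $s>0$, and*

$$f(x+s\,d(x))\le f(x)-s f(x)^2+o(s).$$

*In particular, if $F$ is differentiable on a neighborhood of $\mathcal K$, then $f$ is differentiable at every nonsolution, and no such point is stationary for (4).*

**Proof.** Put $s=t\rho$ and $w=\rho F(x)$. By (3), $z(w)=x+s\,d(x)$. Moreover $\rho\lambda=\lambda-s\lambda^2$, and

$$E(w)\le2\|F(z(w))-F(x)\|^2+2(s\lambda)^2\|F(x)\|^2=o(s).$$

Lemma 2.3 (a) gives the inequality. The last formula in Lemma 2.1 (b) is continuously differentiable on $\mathcal S\times\mathcal S$, and $Q(x)>0$ at a nonsolution. So $f$ is differentiable there when $F$ is, and $\langle\nabla f(x),d(x)\rangle\le-f(x)^2<0$. □

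## 4. Error bound and bounded level sets

Here we show that $f$ has, on $\mathcal K$, the two growth properties that motivated $f_{YF}$. We begin with a residual bound that needs only feasibility.

**Lemma 4.1** *If $y$ is feasible, then for all $x\in\mathcal K$,*

$$\|R(x)\|\le\sqrt{2Q(x)}\le(1+2\|y\|)f(x)+\sqrt{2G(y)f(x)} .$$

**Proof.** Let $\lambda=f(x)$ and $\omega=\sqrt{2Q(x)}$. Lemma 2.2 (c) with $s=0$ gives $G(x)\ge-\omega\|y\|-G(y)$. By Lemma 2.2 (a),

$$\omega^2\le\lambda^2+2\lambda\|y\|\omega+2\lambda G(y).$$

Thus $\omega\le\lambda\|y\|+\big(\lambda^2\|y\|^2+\lambda^2+2\lambda G(y)\big)^{1/2}$, and the claim follows because $G(y)\ge0$. □

**Theorem 4.1** *If the SDCP is strictly feasible, then $\{x\in\mathcal K\mid f(x)\le\gamma\}$ is bounded for every $\gamma\ge0$.*

**Proof.** Let $y$ be strictly feasible, and let $\epsilon>0$ be the smallest eigenvalue of $F(y)$. For $x\in\mathcal K$, Lemma 2.2 (a) and Lemma 2.2 (c) with $s=F(y)$ give

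$$\epsilon\|x\|\le\langle F(y),x\rangle\le\tfrac12f(x)+\|y\|\,\|R(x)\|+G(y).$$

By Lemma 4.1, the right-hand side is bounded on each level set. □

The next theorem combines Lemma 4.1 with the known error bound for the regularized gap function (cf. [22]), whose short proof we include. Lipschitz continuity is not required.

**Theorem 4.2** *Let $F$ be strongly monotone with modulus $\mu$, and let $x^*$ solve the SDCP. Then*

$$\|x-x^*\|\le\max\{\mu^{-1},\mu^{-1/2}\}\,(1+2\|x^*\|)\,f(x)\qquad\text{for all }x\in\mathcal K .$$

**Proof.** Since $\langle F(x^*),x-x^*\rangle\ge0$ and $\langle P(x),x^*\rangle\ge0$,

$$\mu\|x-x^*\|^2\le\langle F(x),x-x^*\rangle\le\|R(x)\|\,\|x-x^*\|+\langle x,P(x)\rangle .$$

Young's inequality then gives

$$\mu\|x-x^*\|^2\le\mu^{-1}\|R(x)\|^2+2\langle x,P(x)\rangle\le2\max\{\mu^{-1},1\}\,Q(x).$$

Now apply Lemma 4.1 with $y=x^*$. □

## 5. Descent method

This section states the method and determines its behavior on every continuous monotone SDCP.

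Fix $\beta\in(0,1)$, and let $x\in\mathcal K$ with $\lambda=f(x)>0$. For each integer $m\ge0$, use Definition 2.2 with $t=\beta^m$ and define recursively

$$w_{m,0}:=\rho F(x),\qquad z_{m,j}:=z(w_{m,j}),\qquad w_{m,j+1}:=\frac1{j+1}\sum_{i=0}^{j}F(z_{m,i})\qquad(j\ge0).$$

By (3), the points $z_{m,0}$ form a backtracking search along $d(x)$. The points $z_{m,1}$ are extragradient steps like those of [8]. Larger values of $j$ serve to handle mappings that are merely continuous.

We call the pair $(m,j)$ *admissible* at $x$ if

$$\|F(z_{m,i})-F(x)\|\le\eta\qquad\text{for all }0\le i<j. \tag{6}$$

We call it *successful* if it is admissible and

$$f(z_{m,j})\le\frac{\lambda}{1+\sigma\beta^m\lambda},\qquad\text{where }\ \sigma:=\max\{\tfrac12,\,1-\lambda\}. \tag{7}$$

**Algorithm 5.1**

**(S0)** Choose $x^0\in\mathcal K$ and $\beta\in(0,1)$. Set $k:=0$.

**(S1)** Stop if $f(x^k)=0$.

**(S2)** Examine the admissible pairs $(m,j)$ at $x^k$ in order of increasing $m+j$, breaking ties by increasing $m$. Let $(m_k,j_k)$ be the first successful pair.

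**(S3)** Set $t_k:=\beta^{m_k}$ and $x^{k+1}:=z_{m_k,j_k}$. Increase $k$ by one and return to S1.

Each examined pair costs one new value of $F$ and at most two projections. The *line search version* of the algorithm examines only pairs with $j=0$.

The first lemma shows that S2 terminates, and does so locally uniformly.

**Lemma 5.1** *If $x\in\mathcal K$ is not a solution, then some pair $(m,j)$ is successful at all points of $\mathcal K$ near $x$. If (5) holds at $x$, we may take $j=0$.*

**Proof.** For a fixed pair, all quantities in (6) and (7) depend continuously on $x$. It therefore suffices to satisfy these inequalities strictly at $x$. Note that $\sigma<1$. Under (5), Theorem 3.2 gives $f(z_{m,0})\le\lambda-t\lambda^2+o(t)$ as $t=\beta^m\to0$, while the right-hand side of (7) is $\lambda-\sigma t\lambda^2+o(t)$. This proves the second assertion.

In general, let $W$ be the closed ball with center $F(x)$ and radius $\eta/2$. By Lemma 2.3 (b) and the continuity of $F$, we can fix $m$ so large that $\rho F(x)\in W$ and the mapping $T(w):=F(z(w))$ sends $W$ into itself. We drop the index $m$. All $w_j$ and $F(z_j)$ lie in $W$, so (6) holds strictly for every $j$.

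By Brouwer's theorem, $T$ has a fixed point $\bar w\in W$. Put $\bar z:=z(\bar w)$. Since $E(\bar w)\le0$, Lemma 2.3 (a) gives

$$f(\bar z)\le\frac\lambda{1+t\lambda}<\frac\lambda{1+\sigma t\lambda}.$$

It remains to show that $z_j\to\bar z$. Let $r_j:=r(a,w_j)$, $\bar r:=r(a,\bar w)$ and

$$B_j:=q(a,w_j)-q(a,\bar w)-\langle\bar r,w_j-\bar w\rangle .$$

Lemma 2.1 (c), used in both directions, gives

$$\tfrac12\|r_j-\bar r\|^2\le B_j\le\langle r_j-\bar r,w_j-\bar w\rangle .$$

Since $z_j-\bar z=-t(r_j-\bar r)$, monotonicity gives $\langle r_j-\bar r,T(w_j)-\bar w\rangle\le0$. Also $w_{j+1}-w_j=(T(w_j)-w_j)/(j+1)$ and $\|T(w_j)-w_j\|\le\eta$. The upper bound in Lemma 2.1 (c) now yields

$$B_{j+1}\le B_j+\frac{\langle r_j-\bar r,T(w_j)-w_j\rangle}{j+1}+\frac{\eta^2}{2(j+1)^2}\le\frac j{j+1}B_j+\frac{\eta^2}{2(j+1)^2}.$$

Hence $jB_j\le\frac12\eta^2\sum_{i=1}^j1/i$. So $B_j\to0$, and therefore $r_j\to\bar r$ and $z_j\to\bar z$. □

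The second lemma controls the motion of the iterates and replaces the boundedness of level sets. For $y\in\mathcal K$, let $\delta(y)$ be the distance from $F(y)$ to $\mathcal K$.

**Lemma 5.2** *Let $(m,j)$ be admissible at $x$, and let $t=\beta^m$. Then $\|z_{m,j}-x\|\le5t\eta$, and for every $y\in\mathcal K$,*

$$\|z_{m,j}-y\|^2\le\|\rho x-y\|^2+2tM+22t\eta^2,\qquad M:=\delta(y)(\|x\|+5\eta)+|G(y)|. \tag{8}$$

**Proof.** Drop the index $m$ and put $r_i:=r(a,w_i)$. By (6), Lemma 2.3 (b) applies to $w_0,\dots,w_j$. Thus $q(a,w_i)\le5\eta^2$ and $\|z_i-x\|\le5t\eta$ for $i\le j$. For $u\in\{x,z_0,\dots,z_j\}\subset\mathcal K$, monotonicity gives

$$\langle F(u),u-y\rangle\ge\langle F(y),u\rangle-G(y)\ge-M. \tag{9}$$

We claim that

$$\langle r_j,a-y\rangle\ge-M-6\eta^2. \tag{10}$$

Suppose first that $j=0$. Using (9) with $u=x$, Lemma 2.2 (b) and $\|x-a\|\le\eta$, we get

$$-M\le\langle R(x),x-y\rangle+\langle P(x),x\rangle\le\langle R(x),a-y\rangle+\tfrac52\eta^2 .$$

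Since $r_0=\rho R(x)$ and $0<\rho\le1$, this implies (10).

Now let $j\ge1$. Put $\tilde w_0:=F(x)=w_0/\rho$ and $\tilde w_i:=w_i$ for $i\ge1$. Lemma 2.1 (a) gives $\langle\tilde w_i,r_i\rangle\ge\|r_i\|^2$, and (6) gives $\|F(z_i)-\tilde w_i\|\le2\eta$ for $i<j$. Hence

$$\langle F(z_i),r_i\rangle\ge\|r_i\|^2-2\eta\|r_i\|\ge-\eta^2\qquad(i<j).$$

Averaging (9) over the points $u=z_i=a-tr_i$ with $i<j$, we obtain

$$-M\le\langle w_j,a-y\rangle+\eta^2\le\langle r_j,a-y\rangle+\langle p(a,w_j),a\rangle+\eta^2 .$$

As $\langle p(a,w_j),a\rangle\le q(a,w_j)\le5\eta^2$, this proves (10).

Finally, expand $\|z_j-y\|^2=\|a-y-tr_j\|^2$ and use (10), $\|r_j\|^2\le10\eta^2$ and $t\le1$. □

We can now prove the main theorem. If the algorithm stops, it has found a solution by Theorem 3.1, and we regard the sequence as constant from then on.

**Theorem 5.1** *Let $F:\mathcal K\to\mathcal S$ be continuous and monotone. Then Algorithm 5.1 is well defined, $f(x^k)$ decreases to zero, and the following statements hold.*

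**(a)** *If the SDCP has a solution, then $\{x^k\}$ converges to a solution. Otherwise $\|x^k\|\to\infty$.*

**(b)** *The set $\mathcal C$ in (2) has a unique element $v$ of least norm, and*

$$R(x^k)\to v,\qquad\langle x^k,P(x^k)\rangle\to0,\qquad2f(x^k)\,x^k\to-v .$$

*Moreover, $-v\in\mathcal K$ and $\langle-v,F(y)\rangle\le-\|v\|^2$ for all $y\in\mathcal K$.*

*If (5) holds at every point of $\mathcal K$, all these conclusions also hold for the line search version.*

**Proof.** Lemma 5.1 shows that the algorithm is well defined, and the argument below applies to both versions. If $\{x^k\}$ converges to a solution, then $0\in\mathcal C$, so $v=0$ and all assertions follow by continuity. In particular, we may assume that the algorithm does not stop.

Let $\lambda_k,\eta_k,\rho_k,\sigma_k$ be the quantities belonging to the step from $x^k$, and put $\tau_k:=t_k\lambda_k\le\lambda_k$. By (7),

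$$\lambda_{k+1}\le\frac{\lambda_k}{1+\sigma_k\tau_k},\qquad\frac1{\lambda_{k+1}}\ge\frac1{\lambda_k}+\frac{t_k}2. \tag{11}$$

*Step 1: accumulation points are solutions.* Suppose that an accumulation point $\bar x$ has $f(\bar x)>0$. Then $\lambda_k\ge f(\bar x)$ for all $k$, so $\sum t_k<\infty$ by (11). Let $(m,j)$ be the pair given by Lemma 5.1 at $\bar x$. The order in S2 ensures $t_k\ge\beta^{m+j}$ whenever $x^k$ is close to $\bar x$. This happens infinitely often, a contradiction. In particular, $\|x^k\|\to\infty$ if there is no solution.

*Step 2: reduction to $\sum\tau_k=\infty$.* Lemma 5.2 gives $\|x^{k+1}-x^k\|\le5\tau_k(1+\|x^k\|)$, and hence

$$1+\|x^{k+1}\|\le(1+5\tau_k)(1+\|x^k\|).$$

If $\sum\tau_k<\infty$, the sequence is therefore bounded and has finite length. Its limit is a solution by Step 1, and we are done. From now on assume $\sum\tau_k=\infty$. Then $\lambda_k\to0$ by (11), so $\tau_k\to0$ and $\rho_k\to1$.

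*Step 3: proof of (a).* Suppose that the solution set is nonempty. It is closed, so it contains an element $y$ of least norm. For this $y$ we have $M=0$ in (8). Put $e_k:=\|x^k-y\|^2$, $\alpha_k:=1-\rho_k=\tau_k/(1+\tau_k)$ and $\varepsilon_k:=44\lambda_k(1+\tau_k)$. Then $\sum\alpha_k=\infty$, $\varepsilon_k\to0$, and

$$\|\rho_kx^k-y\|^2=\rho_ke_k+\alpha_k\|y\|^2-\rho_k\alpha_k\|x^k\|^2,\qquad22t_k\eta_k^2\le\alpha_k\varepsilon_k(1+\|x^k\|^2).$$

Thus (8) yields

$$e_{k+1}\le(1-\alpha_k)e_k+\alpha_kc_k,\qquad c_k:=\|y\|^2+\varepsilon_k-(\rho_k-\varepsilon_k)\|x^k\|^2 .$$

Since $\limsup c_k\le\|y\|^2$, Lemma 2.4 shows that $\{x^k\}$ is bounded. Step 1 and the choice of $y$ then give $\liminf\|x^k\|\ge\|y\|$, so $\limsup c_k\le0$. A second application of Lemma 2.4 gives $x^k\to y$.

*Step 4: growth of the iterates.* We no longer assume that a solution exists. Let $\delta^*:=\inf_{y\in\mathcal K}\delta(y)$, which is the distance from $0$ to $\mathcal C$. We show that

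$$\limsup_{k\to\infty}\,2\lambda_k\|x^k\|\le\delta^*. \tag{12}$$

Fix any $y\in\mathcal K$ and put $\nu_k:=\lambda_k\|x^k-y\|$. Consider only indices with $\lambda_k\le1/2$, so that $\sigma_k=1-\lambda_k$. The constants below depend on $y$ but not on $k$. We have

$$\lambda_k\|x^k\|\le\eta_k\le\nu_k+\lambda_k(1+\|y\|),\qquad\lambda_k\|\rho_kx^k-y\|\le\rho_k\nu_k+\tau_k\lambda_k\|y\|.$$

Multiplying (8) by $\lambda_k^2$ therefore gives

$$\lambda_k^2\|x^{k+1}-y\|^2\le\rho_k^2\nu_k^2+2\tau_k\delta(y)\nu_k+C_1\tau_k\lambda_k(1+\nu_k^2).$$

By (11), $\nu_{k+1}^2$ is at most $(1+\sigma_k\tau_k)^{-2}$ times the left-hand side. Since $\tau_k\le\lambda_k$, both this factor and $\rho_k^2$ equal $1-2\tau_k+O(\tau_k\lambda_k)$. Hence

$$\begin{aligned}
\nu_{k+1}^2&\le(1-4\tau_k)\nu_k^2+2\tau_k\delta(y)\nu_k+C_2\tau_k\lambda_k(1+\nu_k^2)\\
&\le\big(1-(2-C_2\lambda_k)\tau_k\big)\nu_k^2+\tau_k\big(\tfrac12\delta(y)^2+C_2\lambda_k\big),
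\end{aligned}$$

where we used $2\delta(y)\nu_k\le2\nu_k^2+\frac12\delta(y)^2$. Lemma 2.4, with weights $(2-C_2\lambda_k)\tau_k$, gives $\limsup\nu_k^2\le\delta(y)^2/4$. Since $\lambda_k\|y\|\to0$ and $y$ is arbitrary, (12) follows.

*Step 5: proof of (b).* By (12) and Lemma 2.2 (b), the sequence $\big(2\lambda_kx^k,\,R(x^k),\,2Q(x^k)\big)$ is bounded. Let $(\xi,u,\omega)$ be any accumulation point of it. Then $\xi\in\mathcal K$, $\|\xi\|\le\delta^*$ and $\|u\|^2\le\omega$. Also $u\in\mathcal C$, because $R(x^k)=F(x^k)-P(x^k)$.

For $y\in\mathcal K$ and $s\in F(y)-\mathcal K$, Lemma 2.2 (a) and (c) give

$$2Q(x^k)\le\lambda_k^2-2\lambda_k\langle R(x^k),y\rangle-\langle s,2\lambda_kx^k\rangle+2\lambda_kG(y).$$

Passing to the limit, and then to the closure in $s$, we obtain

$$\omega\le-\langle s,\xi\rangle\qquad\text{for all }s\in\mathcal C. \tag{13}$$

Let $v$ be any element of least norm in the closed set $\mathcal C$. Then

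$$(\delta^*)^2\le\|u\|^2\le\omega\le-\langle v,\xi\rangle\le(\delta^*)^2,$$

so equality holds throughout. It follows that $\|\xi+v\|^2=\|\xi\|^2-(\delta^*)^2\le0$, that is, $v=-\xi$. Hence $v$ is unique. Since $u\in\mathcal C$ also has norm $\delta^*$, we get $u=v$.

Thus the bounded sequence has the single accumulation point $(-v,v,\|v\|^2)$ and converges to it. In particular, $2\langle x^k,P(x^k)\rangle=2Q(x^k)-\|R(x^k)\|^2\to0$. Finally $-v=\xi\in\mathcal K$, and (13) with $s=F(y)$ gives the last inequality in (b). □

Part (b) says that $x^k$ and $P(x^k)$ are positive semidefinite and asymptotically complementary, with $F(x^k)-v-P(x^k)\to0$. The method therefore solves the problem with mapping $F-v$ asymptotically. No sequence in $\mathcal K$ can have a smaller limiting residual, because $R(x)\in\mathcal C$ for every $x\in\mathcal K$. If $v\ne0$, the last inequality in (b) rules out $F(y)\in\mathcal K$ for every $y\in\mathcal K$. Since $f(x^k)\to0$ even in that case, a practical stopping test should monitor $R(x^k)$.

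We turn to the rate of convergence.

**Theorem 5.2** *Let $F$ be monotone. Suppose either that $F$ is Lipschitz continuous on $\mathcal K$ with constant $L>0$, or that $F$ is locally Lipschitz and the SDCP is solvable. In the second case the iterates and their admissible trial points lie in a compact subset of $\mathcal K$, and $L>0$ denotes a Lipschitz constant on that set. Let $\bar m$ be the least nonnegative integer with $\beta^{\bar m}L\le1$, and let $c:=2\max\{1,L/\beta\}$.*

*Then each iteration of Algorithm 5.1 examines at most $(\bar m+2)(\bar m+3)/2$ pairs, and $f(x^k)\le c/k$ for $k\ge1$. For every feasible $y$,*

$$\|R(x^k)\|\le\frac{c\,(1+2\|y\|)}k+\sqrt{\frac{2c\,G(y)}k}\,.$$

*The last term vanishes if $y$ is a solution.*

**Proof.** The compactness assertion follows from Theorem 5.1 (a) and Lemma 5.2. Consider a nonsolution iterate $x$ and take $t=\beta^{\bar m}$. By (3) and Lemma 2.2 (b),

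$$\|F(z_{\bar m,0})-F(x)\|\le Lt\|d(x)\|\le\eta,$$

so $(\bar m,1)$ is admissible. With $w:=w_{\bar m,1}=F(z_{\bar m,0})$, we have

$$\|F(z(w))-w\|\le L\|z_{\bar m,1}-z_{\bar m,0}\|=Lt\,\|r(a,w)-\rho R(x)\| .$$

Hence $E(w)\le0$, and $(\bar m,1)$ is successful by Lemma 2.3 (a).

Every pair up to $(\bar m,1)$ in the order of S2 has $m+j\le\bar m+1$ and $m\le\bar m$. This bounds the number of examined pairs and gives $t_k\ge\beta^{\bar m}\ge\min\{1,\beta/L\}$. Summing the second inequality in (11) yields $f(x^k)\le c/k$. Lemma 4.1 gives the residual bound. □

Finally, we show that Theorem 5.1 does not hold for the method of [21].

**Example 5.1** Let $n=2$ and $F(x):=\mathrm{diag}[-x_{22},x_{11}]$. This linear mapping satisfies $\langle x,F(x)\rangle=0$ for all $x$, so it is monotone. The solutions are the matrices $\mathrm{diag}[\xi,0]$ with $\xi\ge0$.

At $x=\mathrm{diag}[\xi,\zeta]\ne0$, put $\gamma:=\sqrt{\xi^2+\zeta^2}$. The search direction in [21, (12)] is $\mathrm{diag}[d_1,d_2]$, where

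$$d_1=(\gamma-\xi+\zeta)(1+\zeta/\gamma),\qquad d_2=(\gamma-\xi-\zeta)(1-\xi/\gamma).$$

Suppose that $\xi\ge4$ and $0<\zeta\le1$. From $\xi\le\gamma\le\xi+\zeta$ and $1-\xi/\gamma\le\zeta^2/(2\xi^2)$, we get

$$\zeta\le d_1\le4\zeta,\qquad-\frac\zeta{2\xi^2}\le d_2\le0 .$$

After a step of any length $t\in(0,1]$, the new entries satisfy $\xi<\xi'\le2\xi$ and

$$0\le\zeta-\zeta'\le\frac{t\zeta}{2\xi^2}\le\frac{\xi'-\xi}{\xi\xi'}=\frac1\xi-\frac1{\xi'} .$$

So $\zeta-1/\xi$ does not decrease. Starting from $\mathrm{diag}[4,1]$, induction gives $3/4\le\zeta\le1$ at every iteration. The iterates of [21, Algorithm 5.1] therefore stay at distance at least $3/4$ from the solution set, whatever line search parameters are chosen. From the same starting point, our Algorithm 5.1 converges to a solution with residual $O(1/k)$.

## 6. Concluding remarks

The function $f$ gives a global error bound under strong monotonicity and has bounded level sets under monotonicity and strict feasibility. Its descent method needs neither property. For every continuous monotone mapping, the method converges to a solution when there is one, and otherwise attains the least possible residual in the limit. Apart from the examples, the arguments use only that $\mathcal K$ is a self-dual closed convex cone in a finite-dimensional space, with interior points in place of positive definite matrices. They therefore also cover the nonlinear complementarity problem and problems over symmetric cones.

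Two limitations should be noted. First, $f_{YF}$ is a differentiable function on all of $\mathcal S$ when $F$ is differentiable, whereas $f$ is a merit function on $\mathcal K$ and need not be differentiable at solutions. The iterates remain in $\mathcal K$ automatically, and $F$ is never evaluated elsewhere. Second, for merely continuous $F$ we prove that each iteration is finite but give no bound on its cost. It would be of interest to obtain Theorem 5.1 with a differentiable unconstrained merit function, and to find the rate at which $R(x^k)$ approaches $v$ on infeasible problems.
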